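\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\etr}{etr}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cond}{cond}
\newcommand{\ii}{\mathrm{i}}

\title{A finite Pfaffian formula for the joint density of the top $k$
eigenvectors at every sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The joint density of the top $k$ eigenvectors of a real Wishart matrix is
obtained for every positive definite $p\times p$ covariance matrix $\varSigma$
and every sample size, including $k\le n<p$. For $n>p-1$, Shimizu and Wang
recently expressed this density as an infinite zonal polynomial series whose
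terms contain Littlewood--Richardson coefficients and $k$-fold ordered
integrals. We replace the whole series by one such integral of a finite sum of
Pfaffians. The integral is one-dimensional when $n-p$ is odd, and a single
Pfaffian suffices when $k\le2$. The formula also yields a series with one
index, nonnegative terms, no integrals and an explicit relative error bound.
For fixed $k$, it evaluates the density to relative error $\epsilon$ in a
number of arithmetic operations polynomial in $n$, $p$, $\log(1/\epsilon)$ and
the condition number of $\varSigma$. The same is proved for the Grassmann
density of the principal subspace.
\end{abstract}

\section{Introduction}

Principal component analysis summarizes a sample by the leading eigenvectors of
its covariance matrix, so finite-sample inference about several principal
directions rests on the joint law of these vectors. For Gaussian data with a
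general population covariance, this law was found only recently, by Shimizu and
Wang \cite{SW}. Their theorem requires a nonsingular sample covariance matrix,
which excludes the common situation of more variables than observations. It is
also a sum over infinitely many partitions, with no bound on the truncation
error. It is natural to ask for a finite formula that holds at every sample
size and can be evaluated at a cost polynomial in the dimension.

\subsection{Statistical setting and earlier results}

Let $S\sim W_p(n,\varSigma)$ with $\varSigma$ positive definite. In the
\emph{nonsingular case}, $n>p-1$ is real. In the \emph{singular case},
$n\in\{1,\dots,p-1\}$ and $S=X'X$, where the $n$ rows of $X$ are independent
$N_p(0,\varSigma)$ vectors. The rank $\ell$ of $S$ is $p$ in the first case and
$n$ in the second. Let $\lambda_1>\dots>\lambda_\ell>0$ be the nonzero
eigenvalues, and give the unit eigenvectors $h_1,\dots,h_\ell$ independent
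uniform signs.

For $1\le k\le\ell$ we study the density $f(H)$ of $H=(h_1,\dots,h_k)$ with
respect to the invariant probability measure $[dH]$ on orthonormal $k$-frames.
Choose $H_\perp$ so that $(H,H_\perp)$ is orthogonal, and put
\[
m=p-k,\qquad \varTheta=\tfrac12\varSigma^{-1},\qquad
q_i=h_i'\varTheta h_i,\qquad A=H_\perp'\varTheta H_\perp .
\]
We write $|\cdot|$ for the determinant, $\etr=\exp\tr$, $\varGamma_N$ for the
multivariate gamma function, and
$\varDelta(\xi)=\prod_{i<j}(\xi_i-\xi_j)$. In terms of the decreasing
eigenvalues $\xi$ and the eigenvector matrix $O$, Lebesgue measure on real
symmetric $N\times N$ matrices is \cite[Theorem 3.2.17]{Muirhead}
\begin{equation}\label{eq:jac}
c_N\,\varDelta(\xi)\,d\xi\,[dO],\qquad c_N=\pi^{N^2/2}/\varGamma_N(N/2).
\end{equation}
Empty products, determinants and Pfaffians equal one, as do $c_0$ and
$\varGamma_0$. Relative to the angular element used in \cite{SW}, the density
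is $(c_m/c_p)f$.

Anderson \cite{Anderson} treated scalar $\varSigma$. Sugiyama treated $p=2$
\cite{Sug65} and $k=1$ \cite{Sug66}, and Ishizaki et al.\ \cite{Ishizaki}
turned the latter formula into a positive series. The case of general $k$ is
\cite[Theorem 6.2]{SW}. These formulas for general $\varSigma$ all assume
$n>p-1$. In the singular case, the density of $S$ is due to Uhlig \cite{Uhlig},
and the law of $\lambda_1$ to Shimizu and Hashiguchi \cite{SH}. Exact laws for
the projection of one eigenvector on a single spike appear in \cite{DDC}. We
know of no earlier formula for the leading $k$-frame with general $\varSigma$
and $k<n<p$.

\subsection{The nuisance integral and our contribution}

Let $S_0$ be the compression of $S$ to the orthogonal complement of the leading
frame. To find $f$, one has to integrate
\[
\etr(-AS_0)\prod_{i=1}^k|\lambda_iI-S_0|
\]
over $S_0<\lambda_kI$ against an invariant weight. Averaging the exponential
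over the orthogonal group produces an infinite zonal series, and multiplying
that series by the determinants produces Littlewood--Richardson coefficients.

We never expand the exponential. We write $S_0$, or $\lambda_kI-S_0$, as $G'G$
with $G$ rectangular, and move the determinants to the companion matrix $GG'$.
The integral is then the value at a scalar matrix of a convolution on the
positive definite cone. In its Laplace transform, $A$ contributes a product of
functions of one eigenvalue, and the $k$ determinants contribute a polynomial.
After this polynomial is expanded in Schur functions, each term inverts to a
Pfaffian.

Several ingredients are borrowed. The use of Macdonald's dual identity and of a
Jack--Schur expansion for this problem comes from \cite{SW}, as do the
reflection $S_0\mapsto\lambda_kI-S_0$ and the spacing variables. Laplace
inversion on the cone goes back to Herz \cite{Herz}. Wirtz, Kieburg and Guhr
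\cite{WKG} used it to obtain a Pfaffian for the law of $\lambda_1$ when the
eigenvalues of $\varSigma$ are doubly degenerate; see \cite{Chiani} for scalar
$\varSigma$, and \cite{KPW} for a related representation of Bingham constants.
Recentring a series to obtain a mixture with a controlled tail is in the spirit
of Ruben \cite{Ruben}.

\subsection{Comparison with the Shimizu--Wang formula}

Up to a constant, the density in \cite[Theorem 6.2]{SW} is
\begin{equation}\label{eq:SW}
|\varTheta|^{n/2}\sum_{r=0}^\infty\sum_{\mu\vdash r}
\frac{C_\mu(A)}{r!\,C_\mu(I_m)}\sum_{\nu,\sigma}
\frac{\widetilde B_{\mu\nu}K_{\nu'\sigma}(1/2)}{|\nu|!}\,
\widetilde{\mathscr M}^{(k)}_{\sigma,r,|\nu|},\qquad n>p-1 .
\end{equation}
Here $C_\mu$ is a zonal polynomial, $K_{\nu'\sigma}(1/2)$ is a Jack--Schur
coefficient, and $\widetilde B_{\mu\nu}$ is a further sum over partitions
involving zonal structure constants. The last factor is a determinant of
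fractional operators applied to a rational function. By definition it is an
integral over $W_k=\{\lambda_1>\dots>\lambda_k>0\}$.

We prove that, in both the singular and the nonsingular case,
\begin{align}
f(H)&=\mathcal N|\varTheta|^{n/2}\int_{W_k}
\prod_{i=1}^k\lambda_i^{v_i}e^{-\tilde q_i\lambda_i}
\sum_{\sigma\in\mathcal B}\mathscr W_\sigma(\lambda)\,
\mathscr P_\sigma(\lambda_k)\,d\lambda \label{eq:intro1}\\
&=\mathcal N|\varTheta|^{n/2}\sum_{r=0}^\infty
\frac{\varGamma(np/2+r)}{(\tr\varTheta)^{np/2+r}}\,b_r ,\label{eq:intro2}
\end{align}
with the notation of Section~\ref{sec:main}. The sum in \eqref{eq:intro1} has
at most $\binom{\ell+1}{k}$ terms. Each $\mathscr W_\sigma$ is a polynomial
that does not depend on $\varSigma$ or $H$, and each $\mathscr P_\sigma$ is a
Pfaffian of order at most $\ell+1$, whose entries are functions of one variable
(Theorem~\ref{thm:finite}). The $b_r$ in \eqref{eq:intro2} are explicit finite
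sums and are nonnegative, and the relative truncation error has a geometric
bound (Theorem~\ref{thm:series}). For fixed $k$ this gives an evaluation of
polynomial cost (Theorem~\ref{thm:cost}). In contrast, truncating
\eqref{eq:SW} by degree needs exponentially many partitions even when
$\varSigma=I_p$ and $n=p$.

Sections~\ref{sec:jack} and~\ref{sec:laplace} contain the symmetric function
identities and the Pfaffian evaluation. Section~\ref{sec:spectral} records the
spectral decompositions, and Section~\ref{sec:main} proves the three theorems
just described. Section~\ref{sec:k2} reduces the cases $k\le2$ to one Pfaffian.
Section~\ref{sec:grass} treats the principal subspace.

\section{Partitions and Jack Polynomials in a Box}\label{sec:jack}

Fix integers $M,k\ge0$. Let $\mathcal B$ be the set of partitions with at most
$M$ parts, each at most $k$. It has $\binom{M+k}{k}$ elements. Write $|\nu|$
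for the weight of $\nu$, $\nu'$ for its conjugate, and
$(\gamma)_\nu=\prod_j(\gamma-\frac{j-1}2)_{\nu_j}$.

Let $P_\nu(\cdot\,;\vartheta)$ be the monic Jack polynomial. Thus
$P_\nu(\cdot\,;2)$ is a multiple of $C_\nu$, and $P_\sigma(\cdot\,;1)$ is the
Schur polynomial
\begin{equation}\label{eq:weyl}
s_\sigma(u_1,\dots,u_M)=\det\bigl(u_i^{\,l_j}\bigr)_{i,j=1}^M\big/\varDelta(u),
\qquad l_j=\sigma_j+M-j .
\end{equation}
Jack polynomials are unitriangular in the monomial basis for the dominance
order. A partition with at most $M$ parts that is dominated by an element of
$\mathcal B$ lies in $\mathcal B$. Hence, in $M$ variables,
\[
P_\nu(u;2)=\sum_{\sigma\in\mathcal B}K_{\nu\sigma}s_\sigma(u),
\qquad \nu\in\mathcal B,
\]
with rational coefficients that vanish unless $|\sigma|=|\nu|$.

We use two classical identities. In the second, and in
Section~\ref{sec:laplace}, $Z=\eta I_M+\ii\varXi$, where $\eta>0$ and $\varXi$
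is real symmetric with eigenvalues $\xi_j$. We put $z_j=\eta+\ii\xi_j$ and take
principal values of powers.

\begin{lemma}[Dual identity {\cite[Sections VI.5 and VI.10]{Macdonald}}]
\label{lem:dual}
\[
\prod_{i=1}^k\prod_{j=1}^M(1+t_iu_j)
=\sum_{\nu\in\mathcal B}P_\nu(u;2)P_{\nu'}(t;1/2).
\]
\end{lemma}

\begin{lemma}[Constantine; see {\cite[Theorem 7.2.7]{Muirhead}}]
\label{lem:const}
If $w>-1$ and $\gamma=w+(M+1)/2$, then
\[
\int_{T>0}\etr(-ZT)|T|^wP_\nu(T;2)\,dT
=\varGamma_M(\gamma)(\gamma)_\nu P_\nu(z^{-1};2)\prod_{j=1}^Mz_j^{-\gamma}.
\]
\end{lemma}

For $\sigma\in\mathcal B$ define
\begin{equation}\label{eq:E}
E_\sigma(y_1,\dots,y_k)=(y_1\cdots y_k)^M\sum_{\nu\in\mathcal B}
(\gamma)_\nu K_{\nu\sigma}P_{\nu'}(y_1^{-1},\dots,y_k^{-1};1/2).
\end{equation}
This is a homogeneous polynomial of degree $kM-|\sigma|$, and its degree in
each $y_i$ is at most $M$. Its coefficients are polynomials in $\gamma$.
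Apply Lemma~\ref{lem:dual} with $t_i=1/y_i$ and with $u$ the spectrum of $T$,
and integrate by Lemma~\ref{lem:const}. This gives
\begin{equation}\label{eq:lapE}
\int_{T>0}\etr(-ZT)|T|^w\prod_{i=1}^k|y_iI+T|\,dT
=\varGamma_M(\gamma)\prod_{j=1}^Mz_j^{-\gamma}
\sum_{\sigma\in\mathcal B}E_\sigma(y)s_\sigma(z^{-1}).
\end{equation}
Both sides are polynomials in $y$, so $y_i=0$ is allowed.

\section{Laplace Transforms and Pfaffians}\label{sec:laplace}

\subsection{The scalar kernels}

Let $B$ be a real symmetric $m\times m$ matrix and let $\alpha\in\mathbb C$.
Define $g_r$ by $|I_m+uB|^{-1/2}=\sum_{r\ge0}g_ru^r$. For $x>0$ and integers
$i,j\ge0$ put
\begin{equation}\label{eq:kern}
\varphi_j(x)=\sum_{r\ge0}\frac{g_r\,x^{\alpha+j+r-1}}{\varGamma(\alpha+j+r)},
\qquad
\varOmega_{ij}(x)=\sum_{r,s\ge0}g_rg_s\,\omega_{i+r,j+s}\,
x^{2\alpha+i+j+r+s-2},
\end{equation}
where, for $i\ge j$,
\[
\omega_{ij}=-\omega_{ji}=\frac1{\varGamma(\alpha+i)}\sum_{t\ge0}
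\binom{i-j}{2t+1}\frac{\varGamma(t+\frac12)}{\varGamma(\alpha+j+t+\frac12)} .
\]
Up to a power of $x$, $\varphi_j$ is a confluent Lauricella function of the
kind that occurs in the law of a Gaussian quadratic form.

\begin{lemma}\label{lem:kern}
The functions $x^{1-\alpha-j}\varphi_j(x)$ and
$x^{2-2\alpha-i-j}\varOmega_{ij}(x)$ are entire in $(\alpha,x)$. If
$\alpha>0$, then
\begin{gather}
\varOmega_{ij}(x)=\int_0^x
\frac{\varphi_i(x+u)\varphi_j(x-u)-\varphi_i(x-u)\varphi_j(x+u)}{u}\,du,
\label{eq:Omint}\\
(\alpha+i)\,\omega_{i+1,j}=\omega_{ij}
+\frac{2^{2\alpha+i+j-1}}{\varGamma(2\alpha+i+j)}.\label{eq:rec}
\end{gather}
\end{lemma}

\begin{proof}
Let $\alpha$ range over a compact set. By Stirling's formula,
$1/\varGamma(\alpha+t)$ and $1/\varGamma(\alpha+t+\frac12)$ are $O(2^t/t!)$ for
integers $t\ge0$. Also $\varGamma(t+\frac12)\le2\,t!$ and
$t!/(j+t)!\le1/j!$. Hence $\omega_{ij}=O(8^{i+j}/(i!\,j!))$. Since $g_r$ grows
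at most geometrically, both series converge absolutely and locally uniformly.

Now let $\alpha>0$. We claim that
\begin{equation}\label{eq:omint}
\varGamma(\alpha+i)\varGamma(\alpha+j)\,\omega_{ij}
=\int_0^1(1-u^2)^{\alpha-1}\frac{(1+u)^i(1-u)^j-(1-u)^i(1+u)^j}{u}\,du .
\end{equation}
For $i\ge j$ the integrand equals
$2(1-u^2)^{\alpha+j-1}\sum_t\binom{i-j}{2t+1}u^{2t}$, so the claim follows from
the beta integral. For each $i,j$ the integrand has constant sign. The bound on
$\omega_{ij}$ therefore justifies termwise integration in \eqref{eq:Omint},
which gives the series in \eqref{eq:kern}. Finally, replacing $i$ by $i+1$
increases the right side of \eqref{eq:omint} by
$\int_{-1}^1(1+u)^{\alpha+i-1}(1-u)^{\alpha+j-1}du$. Evaluating this beta
integral gives \eqref{eq:rec}.
\end{proof}

Let $\varepsilon_M=-1$ if $M\equiv3\pmod4$, and $\varepsilon_M=1$ otherwise.
With $l_j$ as in \eqref{eq:weyl} and $1\le i,j\le M$, define
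\begin{equation}\label{eq:P}
\mathscr P_\sigma=\Pf\bigl(\varOmega_{l_il_j}\bigr)\quad(M\text{ even}),
\qquad
\mathscr P_\sigma=\varepsilon_M\Pf
\begin{pmatrix}(\varOmega_{l_il_j})&(\varphi_{l_i})\\
-(\varphi_{l_j})'&0\end{pmatrix}\quad(M\text{ odd}).
\end{equation}
Also put $\kappa_M=\pi^{M/2-\lfloor M/2\rfloor}/\varGamma_M(M/2)$.

\subsection{Characteristic polynomials on a matrix ball}

\begin{lemma}[de Bruijn \cite{deBruijn}]\label{lem:dB}
Let $\chi_1,\dots,\chi_M$ be integrable complex functions on $\mathbb R$, and
put $D_{ij}=\iint\sgn(\xi-\xi')\chi_i(\xi)\chi_j(\xi')\,d\xi\,d\xi'$. For even
$M$,
\[
\int_{\xi_1>\dots>\xi_M}\det\bigl(\chi_j(\xi_i)\bigr)\,d\xi=\Pf(D).
\]
For odd $M$, the same holds after $D$ is bordered skew-symmetrically by the
last column $(\int\chi_i)$.
\end{lemma}

\begin{theorem}[Pfaffian evaluation]\label{thm:ball}
Let $M,m,k\ge0$ be integers, let $B$ be real symmetric of order $m$, and let
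$w>-1$, $x>0$ and $y\in\mathbb R^k$. Put $\gamma=w+(M+1)/2$ and
$\alpha=w+(m-M+3)/2$. With $G\in\mathbb R^{M\times m}$ and $T=xI_M-GG'$,
\begin{equation}\label{eq:ball}
\pi^{-Mm/2}\int_{T>0}\etr(-GBG')\,|T|^w\prod_{i=1}^k|y_iI+T|\,dG
=\kappa_M\varGamma_M(\gamma)\sum_{\sigma\in\mathcal B}
E_\sigma(y)\mathscr P_\sigma(x).
\end{equation}
\end{theorem}

\begin{proof}
For $M=0$ both sides equal one, so let $M\ge1$. In terms of the singular values
$s_j$ of $G$, the only possibly unbounded factor on the left is
$\prod_j(x-s_j^2)^w$. The left side is therefore analytic for $\Re w>-1$. So is
the right side, by Lemma~\ref{lem:kern}. It suffices to prove \eqref{eq:ball}
for real $w$ so large that $w>0$ and $\alpha>2$.

The function $\phi(T)=|T|^w\prod_i|y_iI+T|\,\mathbf 1\{T>0\}$ is then
continuous on the symmetric matrices. Hence so is
\[
J(V)=\pi^{-Mm/2}\int\etr(-GBG')\,\phi(V-GG')\,dG,
\]
and the left side of \eqref{eq:ball} is $J(xI)$. Fix $\eta>\|B\|$. By Tonelli's
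theorem, $\etr(-\eta V)J(V)$ is integrable. Diagonalizing $\varXi$ and $B$ by
orthogonal matrices gives
\[
\pi^{-Mm/2}\int\etr(-ZGG'-GBG')\,dG
=\prod_{j=1}^Mz_j^{-m/2}\,|I_m+B/z_j|^{-1/2}.
\]
By Fubini's theorem, $\widehat J(Z)=\int\etr(-ZV)J(V)\,dV$ is the product of
this expression and \eqref{eq:lapE}.

Since $z_i^{-1}-z_j^{-1}=-\ii(\xi_i-\xi_j)/(z_iz_j)$, formula \eqref{eq:weyl}
gives
\[
\varDelta(\xi)\,s_\sigma(z^{-1})
=\ii^{\binom M2}\det\bigl(z_i^{\,M-1-l_j}\bigr).
\]
Put $\psi_l(z)=z^{-\alpha-l}|I_m+B/z|^{-1/2}$. As
$M-1-\gamma-m/2=-\alpha$, we obtain
\[
\varDelta(\xi)\,\widehat J(Z)=\ii^{\binom M2}\varGamma_M(\gamma)
\sum_{\sigma\in\mathcal B}E_\sigma(y)\det\bigl(\psi_{l_j}(z_i)\bigr).
\]
On the line $\Re z=\eta$ we have $\psi_l(z)=O(|z|^{-\alpha})$. By
\eqref{eq:jac}, $\widehat J$ is therefore integrable in $\varXi$, and Fourier
inversion holds at every point. Each off-diagonal entry occurs twice in
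$\tr\varXi V$, so the inversion constant is
$2^{\binom M2}(2\pi)^{-M(M+1)/2}=\pi^{-\binom M2}(2\pi)^{-M}$. With
$\chi_l(\xi)=(2\pi)^{-1}e^{x(\eta+\ii\xi)}\psi_l(\eta+\ii\xi)$, this gives
\begin{equation}\label{eq:inv}
J(xI)=c_M(\ii/\pi)^{\binom M2}\varGamma_M(\gamma)\sum_{\sigma\in\mathcal B}
E_\sigma(y)\int_{\xi_1>\dots>\xi_M}\det\bigl(\chi_{l_j}(\xi_i)\bigr)\,d\xi .
\end{equation}

It remains to compute the entries in Lemma~\ref{lem:dB}. Because
$\sum_r|g_r|\eta^{-r}<\infty$, termwise integration shows that $\psi_l$ is the
Laplace transform of $\varphi_l$ on $\Re z=\eta$. Extend $\varphi_l$ by zero to
$(-\infty,0]$; the extension is continuous. Scalar Fourier inversion gives
\[
\int e^{\ii\xi u}\chi_l(\xi)\,d\xi=e^{-\eta u}\varphi_l(x+u),
\qquad u\in\mathbb R .
\]
In particular $\int\chi_l=\varphi_l(x)$. Moreover,
\[
\sgn s=\lim_{U\to\infty}\frac1{\pi\ii}\int_0^U
\frac{e^{\ii su}-e^{-\ii su}}{u}\,du ,
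\]
and these integrals are bounded uniformly in $s$ and $U$. Take $s=\xi-\xi'$ and
use dominated convergence. The factors $e^{\pm\eta u}$ cancel, and
\eqref{eq:Omint} yields
\[
\iint\sgn(\xi-\xi')\chi_i(\xi)\chi_j(\xi')\,d\xi\,d\xi'
=\frac{\varOmega_{ij}(x)}{\pi\ii}.
\]
Thus the ordered integral in \eqref{eq:inv} equals
$(\pi\ii)^{-\lfloor M/2\rfloor}\varepsilon_M\mathscr P_\sigma(x)$.

The exponent $\binom M2-\lfloor M/2\rfloor$ of $\ii$ is $2t(t-1)$ for $M=2t$
and $2t^2$ for $M=2t+1$. The total power of $\ii$ is therefore
$\varepsilon_M$, and the two signs cancel. Since
$c_M\pi^{-\binom M2-\lfloor M/2\rfloor}=\kappa_M$, we get \eqref{eq:ball}.
\end{proof}

\section{Spectral Decomposition at Every Sample Size}\label{sec:spectral}

The two lemmas of this section are standard \cite{Muirhead,Uhlig}. We state
them to fix the constants.

\begin{lemma}\label{lem:rect}
Let $N\le L$ be positive integers, and give $G\in\mathbb R^{N\times L}$ the
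measure $\pi^{-NL/2}dG$.
\begin{enumerate}
\item The image measure of $Y=GG'$ is
$\varGamma_N(L/2)^{-1}|Y|^{(L-N-1)/2}\,dY$ on $Y>0$.
\item The image measure of the decreasing nonzero eigenvalues $\mu$ of $G'G$
and their eigenvector frame $U$ is
$c_N\varGamma_N(L/2)^{-1}\prod_j\mu_j^{(L-N-1)/2}\varDelta(\mu)\,d\mu\,[dU]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 is \cite[Theorems 2.1.14 and 2.1.15]{Muirhead}. The matrices $GG'$ and
$G'G$ have the same nonzero eigenvalues, so part 1 and \eqref{eq:jac} give the
measure of $\mu$. Invariance under $G\mapsto GO$, $O\in O(L)$, makes $U$
uniform given $\mu$.
\end{proof}

From now on, put $L=n$ in the nonsingular case and $L=p$ in the singular case,
and let $v=(L-\ell-1)/2$. Then $\ell L=np$ and $v>-1$, with $v\ge0$ in the
singular case.

\begin{lemma}\label{lem:full}
Relative to Lebesgue measure on $W_\ell$ and the invariant probability measure
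on $\ell$-frames, the nonzero eigenvalues of $S$ and their eigenvectors have
density
\begin{equation}\label{eq:full}
\frac{c_\ell|\varTheta|^{n/2}}{\varGamma_\ell(L/2)}\,
\varDelta(\lambda_1,\dots,\lambda_\ell)
\prod_{i=1}^\ell\lambda_i^v\exp(-\lambda_ih_i'\varTheta h_i).
\end{equation}
\end{lemma}

\begin{proof}
In the nonsingular case, apply \eqref{eq:jac} to the Wishart density
$|\varTheta|^{n/2}|S|^v\etr(-\varTheta S)/\varGamma_p(n/2)$. In the singular
case, apply Lemma~\ref{lem:rect} to $X$, which has density
$\pi^{-np/2}|\varTheta|^{n/2}\etr(-\varTheta X'X)$.
\end{proof}

\section{Joint Density of the Top $k$ Eigenvectors}\label{sec:main}

Write $\lambda=(\lambda_1,\dots,\lambda_k)$ and $x=\lambda_k$. We use
$\mathcal B$, $E_\sigma$ and $\mathscr P_\sigma$ with the following parameters.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
Case & $M$ & $w$ & $B$ & $\gamma$ & $\alpha$ & $\tilde q_k$\\
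\midrule
Singular & $n-k$ & $0$ & $A$ & $(n-k+1)/2$ & $v+2$ & $q_k$\\
Nonsingular & $p-k+1$ & $v$ & $-A$ & $(n-k+1)/2$ & $v+1$ & $q_k+\tr A$\\
\bottomrule
\end{tabular}
\end{center}
The values of $\gamma$ and $\alpha$ are those prescribed by
Theorem~\ref{thm:ball}. In both cases $\alpha>0$ and $M+k\le\ell+1$. Put
$v_k=v-w$, and put $v_i=v$ and $\tilde q_i=q_i$ for $i<k$. Define
\begin{align}
\mathscr W_\sigma(\lambda)&=
\begin{cases}
\varDelta(\lambda_1,\dots,\lambda_k)\,
E_\sigma(\lambda_1-\lambda_k,\dots,\lambda_{k-1}-\lambda_k,0),
&\text{singular case},\\[2pt]
(-1)^{|\sigma|}\varDelta(\lambda_1,\dots,\lambda_{k-1})\,
(\partial E_\sigma/\partial y_k)(\lambda),&\text{nonsingular case},
\end{cases}\label{eq:W}\\
\mathcal N&=
\frac{c_\ell\,\kappa_M\varGamma_M(\gamma)}{c_{\ell-k}\,\varGamma_\ell(L/2)}
\times\begin{cases}
\varGamma_M(m/2),&\text{singular case},\\
\varGamma_m(M/2),&\text{nonsingular case}.
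\end{cases}\label{eq:N}
\end{align}

\subsection{Integration over the nuisance eigenpairs}

Under the invariant measure, $(h_{k+1},\dots,h_\ell)=H_\perp U$, where, given
$H$, the matrix $U$ is a uniform $(\ell-k)$-frame in $\mathbb R^m$. Put
$\mu_j=\lambda_{k+j}$ and $S_0=U\operatorname{diag}(\mu)U'$. By
\eqref{eq:full}, the joint density of $(\lambda,H)$ is
\begin{equation}\label{eq:Fpre}
F(\lambda,H)=\frac{c_\ell|\varTheta|^{n/2}}{c_{\ell-k}\varGamma_\ell(L/2)}\,
\varDelta(\lambda)\prod_{i=1}^k\lambda_i^ve^{-q_i\lambda_i}\cdot\mathcal I,
\end{equation}
where
\[
\mathcal I=c_{\ell-k}\int_{x>\mu_1>\dots>\mu_{\ell-k}>0}\int
\etr(-AS_0)\prod_{i,j}(\lambda_i-\mu_j)\prod_j\mu_j^v\,
\varDelta(\mu)\,[dU]\,d\mu .
\]

In the singular case, $M=n-k<m$ and $v=(m-M-1)/2$. Write $S_0=G'G$ with
$G\in\mathbb R^{M\times m}$. The eigenvalues of $T=xI_M-GG'$ are the $x-\mu_j$,
so part 2 of Lemma~\ref{lem:rect} gives
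\begin{equation}\label{eq:Ising}
\mathcal I=\frac{\varGamma_M(m/2)}{\pi^{Mm/2}}\int_{T>0}\etr(-GAG')
\prod_{i=1}^k|(\lambda_i-x)I+T|\,dG .
\end{equation}

In the nonsingular case, \eqref{eq:jac} gives
\begin{equation}\label{eq:Ireg0}
\mathcal I=\int_{0<S_0<xI}\etr(-AS_0)\,|S_0|^v
\prod_{i=1}^k|\lambda_iI-S_0|\,dS_0 .
\end{equation}
Write $S_0=xI_m-G'G$ with $G\in\mathbb R^{M\times m}$ and $M=m+1$. By part 1 of
Lemma~\ref{lem:rect}, applied to $G'$, the measure
$\varGamma_m(M/2)\pi^{-Mm/2}dG$ has image $dS_0$. The spectrum of
$T=xI_M-GG'$ consists of the spectrum of $S_0$ and the extra eigenvalue $x$.
Hence $|T|=x|S_0|$ and $|yI-T|=(y-x)|yI-S_0|$. The derivative of the last
expression in $y$, at $y=x$, is $|xI-S_0|$. For $i<k$, the factors
$\lambda_i-x$ are supplied by $\varDelta(\lambda)$. Therefore
\begin{equation}\label{eq:Ireg}
\begin{aligned}
\varDelta(\lambda)\,\mathcal I
={}&\varDelta(\lambda_1,\dots,\lambda_{k-1})\,x^{-v}e^{-x\tr A}\,
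\frac{\varGamma_m(M/2)}{\pi^{Mm/2}}\\
&\times\frac{\partial}{\partial y_k}\int_{T>0}\etr(GAG')\,|T|^v
\prod_{i=1}^k|y_iI-T|\,dG\,\bigg|_{y=\lambda},
\end{aligned}
\end{equation}
where $x$ is held fixed in the differentiation. Formulas \eqref{eq:Ising} and
\eqref{eq:Ireg} also hold for $k=\ell$, when $\mathcal I=1$ and $G$ is empty.

\begin{theorem}[Finite Pfaffian representation]\label{thm:finite}
Let $\varSigma$ be positive definite, let $n\in\{1,\dots,p-1\}$ or $n>p-1$, and
let $1\le k\le\ell$. The top $k$ eigenvalues and eigenvectors of
$S\sim W_p(n,\varSigma)$ have joint density
\begin{equation}\label{eq:F}
F(\lambda,H)=\mathcal N|\varTheta|^{n/2}
\prod_{i=1}^k\lambda_i^{v_i}e^{-\tilde q_i\lambda_i}
\sum_{\sigma\in\mathcal B}\mathscr W_\sigma(\lambda)\,
\mathscr P_\sigma(\lambda_k)
\end{equation}
relative to $d\lambda\,[dH]$, and $f(H)=\int_{W_k}F(\lambda,H)\,d\lambda$. The
sum has $\binom nk$ terms in the singular case and $\binom{p+1}k$ terms in the
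nonsingular case.
\end{theorem}

\begin{proof}
In the singular case, apply Theorem~\ref{thm:ball} to \eqref{eq:Ising} with
$w=0$, $B=A$ and $y_i=\lambda_i-x$. In the nonsingular case, apply it with
$w=v$, $B=-A$ and $-y$ in place of $y$. By homogeneity,
$(-1)^{kM}E_\sigma(-y)=(-1)^{|\sigma|}E_\sigma(y)$. The integral in
\eqref{eq:Ireg} is therefore
\[
\pi^{Mm/2}\kappa_M\varGamma_M(\gamma)\sum_{\sigma\in\mathcal B}
(-1)^{|\sigma|}E_\sigma(y)\mathscr P_\sigma(x).
\]
In each case, substitution in \eqref{eq:Fpre} gives \eqref{eq:F}.
\end{proof}

No condition on the multiplicities of the eigenvalues of $\varSigma$ or $A$ is
needed. When $n-p$ is an odd integer, $v$ is a nonnegative integer, and $k-1$
of the integrations are elementary. Substitute
$\lambda_i=x+t_i+\dots+t_{k-1}$ for $i<k$ and expand
\[
(\lambda_1\cdots\lambda_{k-1})^v\,\mathscr W_\sigma(\lambda)
=\sum_eU_{\sigma e}(x)\,t_1^{e_1}\cdots t_{k-1}^{e_{k-1}} .
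\]
The sum is finite, and the $U_{\sigma e}$ are polynomials.

\begin{corollary}[A single integral when $n-p$ is odd]
If $n-p$ is an odd integer of either sign, then for every $1\le k\le\ell$,
\[
f(H)=\mathcal N|\varTheta|^{n/2}\int_0^\infty
x^{v_k}e^{-(\tilde q_1+\dots+\tilde q_k)x}
\sum_{\sigma,e}U_{\sigma e}(x)\mathscr P_\sigma(x)
\prod_{i=1}^{k-1}\frac{e_i!}{(q_1+\dots+q_i)^{e_i+1}}\,dx .
\]
\end{corollary}

\begin{proof}
The substitution has Jacobian one, and the coefficient of $t_i$ in
$\sum_j\tilde q_j\lambda_j$ is $q_1+\dots+q_i$. Integrate \eqref{eq:F} over
each $t_i>0$ for fixed $x$.
\end{proof}

\subsection{Removing the ordered integral}

Put $a=np/2$ and $\beta=M(w+m/2)=M(\alpha-1)+\binom M2$. Take the factor
$x^{\alpha+l_j-1}$ out of the $j$th row and column in \eqref{eq:P}. By
Lemma~\ref{lem:kern}, we may then write
\[
\mathscr P_\sigma(x)=x^{\beta+|\sigma|}\sum_{j\ge0}d_{\sigma j}x^j,
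\qquad
\mathscr W_\sigma(\lambda)=\sum_e\mathscr W_{\sigma e}\,
\lambda_1^{e_1}\cdots\lambda_k^{e_k},
\]
where the first series is entire and the second sum is finite. The polynomial
$\mathscr W_\sigma$ is homogeneous. Its degree is $\binom k2+kM-|\sigma|$ in
the singular case and $\binom{k-1}2+kM-|\sigma|-1$ in the nonsingular case.
Substituting the parameters shows that, in both cases,
\begin{equation}\label{eq:deg}
\beta+|\sigma|+\sum_{i=1}^k(v_i+e_i+1)=a
\qquad\text{whenever }\mathscr W_{\sigma e}\ne0 .
\end{equation}

Let $\tau$ be any number not smaller than the sum of the $\ell$ largest
eigenvalues of $\varTheta$, for example $\tau=\tr\varTheta$. Define
\begin{equation}\label{eq:b}
b_r=\sum_{\sigma,e}\mathscr W_{\sigma e}\sum_{j+r_1+\dots+r_k=r}
d_{\sigma j}\frac{(\tau-\tilde q_1)^{r_1}}{r_1!}
\prod_{i=2}^k\frac{(-\tilde q_i)^{r_i}/r_i!}
{\beta+|\sigma|+j+\sum_{t=i}^k(v_t+e_t+r_t+1)},
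\end{equation}
where the inner sum is over nonnegative integers.

\begin{theorem}[Positive series with a relative error bound]\label{thm:series}
Under the assumptions of Theorem~\ref{thm:finite}, every $b_r$ is nonnegative,
and
\begin{equation}\label{eq:series}
f(H)=\mathcal N|\varTheta|^{n/2}\sum_{r=0}^\infty
\frac{\varGamma(a+r)}{\tau^{a+r}}\,b_r .
\end{equation}
If $f_R(H)$ is the sum of the terms with $r\le R$, then for every $H$,
\begin{equation}\label{eq:err}
0\le1-\frac{f_R(H)}{f(H)}\le2^{np/2}\exp\Bigl(-\frac{Rq_1}{2\tau}\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Fix $H$. Let $F_1(y)$ be the integral of $F(\lambda,H)$ over
$\lambda_2,\dots,\lambda_k$ with $\lambda_1=y$. We compute $e^{\tau y}F_1(y)$
in two ways.

First use \eqref{eq:F}. The integrand is a finite sum of terms, each of which
is an entire function times
$\lambda_k^{\beta+|\sigma|}\prod_i\lambda_i^{v_i+e_i}$. The exponent of every
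variable exceeds $-1$. For $i<k$ this holds because $v>-1$. For $i=k$, we have
$v_k+\beta\ge0$ in the singular case, while in the nonsingular case
\[
v_k+\beta=(m+1)(v+m/2)>(m+1)(m-2)/2\ge-1 .
\]
The domain of integration is bounded, so we may expand the entire functions and
integrate term by term. Successive integration over
$\lambda_k,\dots,\lambda_2$ produces the denominators in \eqref{eq:b}, all of
which are positive. By \eqref{eq:deg},
\begin{equation}\label{eq:F1a}
e^{\tau y}F_1(y)=\mathcal N|\varTheta|^{n/2}y^{a-1}\sum_{r\ge0}b_ry^r .
\end{equation}

Next use \eqref{eq:full} with $\lambda_i=yt_i$, where
$1=t_1>\dots>t_\ell>0$. The resulting power of $y$ is
$\ell v+\binom\ell2+\ell-1=a-1$. The exponential becomes $e^{-y\zeta}$, where
\[
q_1\le\zeta=\sum_{i=1}^\ell t_i\,h_i'\varTheta h_i
\le\sum_{i=1}^\ell h_i'\varTheta h_i\le\tau
\]
by Ky Fan's inequality. Integrating over $t_2,\dots,t_\ell$ and
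$h_{k+1},\dots,h_\ell$ gives a finite positive measure $\rho$ on $[q_1,\tau]$
such that
\begin{equation}\label{eq:F1b}
F_1(y)=|\varTheta|^{n/2}y^{a-1}\int e^{-y\zeta}\rho(d\zeta),
\qquad
f(H)=|\varTheta|^{n/2}\varGamma(a)\int\zeta^{-a}\rho(d\zeta).
\end{equation}

Comparing \eqref{eq:F1a} with \eqref{eq:F1b} gives
$\mathcal Nb_r=\frac1{r!}\int(\tau-\zeta)^r\rho(d\zeta)\ge0$, and
$\mathcal N>0$. With $\delta=\zeta/\tau$, the $r$th term of \eqref{eq:series}
is thus
\[
|\varTheta|^{n/2}\varGamma(a)\int\zeta^{-a}\,
\frac{(a)_r}{r!}(1-\delta)^r\delta^a\,\rho(d\zeta).
\]
The negative binomial weights in the integrand sum to one over $r$, so
Tonelli's theorem gives \eqref{eq:series}. With $s=1-\delta/2$, their tail
satisfies
\[
\sum_{r>R}\frac{(a)_r}{r!}(1-\delta)^r\delta^a
\le s^R\delta^a\Bigl(1-\frac{1-\delta}{s}\Bigr)^{-a}
=s^R(2s)^a\le2^ae^{-R\delta/2}.
\]
Since $\delta\ge q_1/\tau$, this proves \eqref{eq:err}.
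\end{proof}

\subsection{The cost of evaluation}

We count exact additions, subtractions, multiplications and divisions. All
terms of \eqref{eq:series} share one explicit factor, a product of gamma values
and powers. It does not depend on $r$ or $H$, and we regard it as given. Let
$\cond(\varSigma)$ be the ratio of the largest to the smallest eigenvalue of
$\varSigma$.

\begin{theorem}[Polynomial cost]\label{thm:cost}
Under the assumptions of Theorem~\ref{thm:finite}, let $0<\epsilon<1$,
$\tau=\tr\varTheta$ and
\begin{equation}\label{eq:R}
R=\bigl\lceil p\cond(\varSigma)\{np+2\log(1/\epsilon)\}\bigr\rceil .
\end{equation}
Then $(1-\epsilon)f(H)\le f_R(H)\le f(H)$ for every $H$, and $f_R(H)$ can be
computed in
\[
O(p^4)+(\ell+1)^{O(k)}(R+p)^2
\]
arithmetic operations. The implied constants are absolute.
\end{theorem}

\begin{proof}
Since $\tau/q_1\le p\cond(\varSigma)$, the error bound follows from
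\eqref{eq:err}. In the computation, leading powers are factored out and power
series are truncated after degree $R$. A product of two series then costs
$O(R^2)$ operations.

\emph{The coefficients $g_r$.} The polynomial $D(u)=|I_m+uB|$ equals
$|I_p\pm u(I_p-HH')\varTheta|$ and can be found in $O(p^4)$ operations. The
series $g=D^{-1/2}$ satisfies $2Dg'+D'g=0$, which gives $g_0,\dots,g_R$ in
$O(pR)$ operations.

\emph{The Pfaffians.} The indices $l_j$ are at most $M+k-1\le\ell$. Starting
from $\omega_{jj}=0$, the recurrence \eqref{eq:rec} gives all $\omega_{ij}$
with $i,j\le R+\ell$ in $O((R+\ell)^2)$ operations, up to the common factor
$2^{2\alpha}/\varGamma(2\alpha)$. Likewise the $\varphi_j$ share the factor
$1/\varGamma(\alpha)$. By \eqref{eq:kern}, all the entries together cost
$O(\ell^2R^2)$. A Pfaffian of order $N$ over a commutative ring can be computed
with $O(N^4)$ ring operations and no divisions \cite{Rote}. As $\mathcal B$ has
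at most $(\ell+1)^k$ elements, all $d_{\sigma j}$ with $j\le R$ cost
$O((\ell+1)^{k+4}R^2)$.

\emph{The polynomials $\mathscr W_\sigma$.} Jack polynomials are eigenfunctions
of an explicit second-order operator. This operator is triangular in the
monomial basis, and for positive Jack parameter its eigenvalues are distinct on
comparable partitions \cite[Theorem 3.1]{Stanley}. The monomial expansions of
the Jack and Schur polynomials in Section~\ref{sec:jack}, and the matrix
$(K_{\nu\sigma})$, are therefore found by solving triangular systems of order
at most $(\ell+1)^k$. All polynomials in \eqref{eq:E} and \eqref{eq:W} have $k$
variables and degree at most $(\ell+1)^2$. This step costs $(\ell+1)^{O(k)}$.

\emph{The sum \eqref{eq:b}.} There are $(\ell+1)^{O(k)}$ pairs $(\sigma,e)$.
For each pair, start from the series of $\mathscr P_\sigma$. For
$i=k,\dots,2$, multiply by $y^{v_i+e_i}e^{-\tilde q_iy}$ and integrate termwise
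from $0$ to $y$. Then multiply by $y^{v_1+e_1}e^{(\tau-\tilde q_1)y}$. As in
the proof of \eqref{eq:F1a}, this gives the inner sums in \eqref{eq:b} for all
$r\le R$, at cost $O(kR^2)$. Adding the four costs proves the theorem.
\end{proof}

The exponent in Theorem~\ref{thm:cost} grows with $k$, and the bound involves
$\cond(\varSigma)$ rather than its logarithm. The summands in \eqref{eq:b} have
both signs, and we make no claim about stability in floating-point arithmetic.

For comparison, consider \eqref{eq:SW} with $\varSigma=I_p$, $n=p$ and $k$
fixed. Its index $r$ comes from the Taylor expansion of $e^\varLambda$, where
$\varLambda=\frac12\sum_{j>k}(\lambda_k-\lambda_j)$. The terms of degree $r$
therefore contribute the fraction $\mathbb E[e^{-\varLambda}\varLambda^r/r!]$
of the density. As $p\to\infty$, we have $\tr S/p^2\to1$ in probability, and
the Marchenko--Pastur law gives $\lambda_k\ge(4-o(1))p$ with probability
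tending to one. Hence $\varLambda\ge(\frac32-o(1))p^2$ with probability tending
to one. For large $p$, a truncation by degree must pass $r=p^2$ to capture half
of the density. It then includes all $\binom{2m}m$ partitions $\mu$ inside the
$m\times m$ square.

\section{Explicit Evaluation for $k\le2$}\label{sec:k2}

The determinant containing $\lambda_k$ can be absorbed into the weight, so that
Theorem~\ref{thm:ball} is needed with only $k-1$ determinants. In this section
only, take
\[
(M,w,B,\alpha)=
\begin{cases}
(n-k,\ 1,\ A,\ v+3),&\text{singular case},\\
(p-k+3,\ v,\ -A,\ v),&\text{nonsingular case},
\end{cases}
\qquad \gamma=\frac{n-k+3}2 .
\]
Define $\mathscr P_\sigma$ and $\mathcal N$ by \eqref{eq:P} and \eqref{eq:N}
with these values, and keep $\tilde q_k$ as before. With
$\varrho_s=(-1)^s(\gamma)_{(1^s)}y^{M-s}$ and $0\le s,t\le M$, put
\[
\mathscr Q(y,x)=\varepsilon_M\Pf
\begin{pmatrix}0&(\varrho_t)'\\
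-(\varrho_s)&(\varOmega_{M-s,M-t}(x))\end{pmatrix}.
\]
For odd $M$, the matrix is first bordered skew-symmetrically by the last column
$(0,\varphi_M(x),\dots,\varphi_0(x))'$.

\begin{theorem}[A single Pfaffian]
The ratio $F(\lambda,H)/(\mathcal N|\varTheta|^{n/2})$ equals
\[
\begin{array}{ll}
\lambda_1^ve^{-q_1\lambda_1}\mathscr P_\varnothing(\lambda_1),
&k=1,\ \text{singular},\\[3pt]
\lambda_1^{-2v}e^{-\tilde q_1\lambda_1}\mathscr P_\varnothing(\lambda_1),
&k=1,\ \text{nonsingular},\\[3pt]
(\lambda_1\lambda_2)^v(\lambda_1-\lambda_2)
e^{-q_1\lambda_1-q_2\lambda_2}\mathscr Q(\lambda_1-\lambda_2,\lambda_2),
&k=2,\ \text{singular},\\[3pt]
(-1)^M\lambda_1^v\lambda_2^{-2v}(\lambda_1-\lambda_2)^{-2}
e^{-q_1\lambda_1-\tilde q_2\lambda_2}\mathscr Q(-\lambda_1,\lambda_2),
&k=2,\ \text{nonsingular}.
\end{array}
\]
\end{theorem}

\begin{proof}
In \eqref{eq:Ising} the factor with $i=k$ is $|T|$, which accounts for $w=1$.
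In \eqref{eq:Ireg0}, write $S_0=xI-G'G$, where $G$ now has $M=m+3$ rows. By
Lemma~\ref{lem:rect}, the image of $\varGamma_m(M/2)\pi^{-Mm/2}dG$ is
$|xI-S_0|\,dS_0$. Moreover,
\[
|S_0|=x^{-3}|T|,\qquad
|\lambda_iI-S_0|=(\lambda_i-x)^{-3}|\lambda_iI-T|\quad(i<k).
\]
In both cases, apply Theorem~\ref{thm:ball} with $k-1$ determinants and
substitute in \eqref{eq:Fpre}. For $k=1$, the sum in \eqref{eq:ball} is
$\mathscr P_\varnothing(x)$. For $k=2$, only the partitions $(1^s)$ occur, and
$P_{(1^s)}(\cdot\,;2)=s_{(1^s)}$. The sum is therefore
$\sum_{s=0}^M(\gamma)_{(1^s)}y^{M-s}\mathscr P_{(1^s)}(x)$. The indices $l_j$
of $(1^s)$ are $M,\dots,0$ with $M-s$ omitted, so this is the expansion of
$\mathscr Q(y,x)$ along its first row.
\end{proof}

For $n=k=1<p$, integration gives $f=|\varTheta|^{1/2}q_1^{-p/2}$, the angular
Gaussian density. For $n=2<p$ and $k=1$, it gives
\[
f(h_1)=\frac{\sqrt\pi\,|\varTheta|}{\varGamma(p/2)}
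\int_0^\infty x^{(p-3)/2}e^{-q_1x}\varphi_0(x)\,dx .
\]
When $p=3$ and $\varTheta=I_3$, the Laplace transform of $\varphi_0$ is
$z^{-2}(z+1)^{-1}$. The right side is then $2\cdot\frac12=1$, as rotational
invariance requires.

\section{The Pushforward Law of the Principal Subspace}\label{sec:grass}

We return to the parameters of Section~\ref{sec:main}. Relative to the
invariant probability measure on the Grassmannian, the projector $\varPi=HH'$
has density
\[
\bar f(\varPi)=\int_{O(k)}f(HO)\,[dO].
\]
In \cite[Theorem 8.1]{SW} this fibre integral remains inside every term of the
series. Here it can be evaluated, because \eqref{eq:b} is a polynomial of
degree at most $r$ in $q_1,\dots,q_k$. Apart from $n$, $p$ and $k$, its
coefficients depend only on $\tau$ and the spectrum of $A$.

For $e\in\mathbb N_0^k$, let $|e|=e_1+\dots+e_k$, and let $[t^e]$ denote the
coefficient of $t_1^{e_1}\cdots t_k^{e_k}$. Define $\bar b_r$ from $b_r$ by the
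linear substitution
\begin{equation}\label{eq:sub}
q_1^{e_1}\cdots q_k^{e_k}\longmapsto
\frac{e_1!\cdots e_k!}{|e|!}\sum_{\mu\vdash|e|}
\frac{C_\mu(H'\varTheta H)}{C_\mu(I_k)}\,[t^e]\,C_\mu(t_1,\dots,t_k),
\end{equation}
where $\mu$ has at most $k$ parts.

\begin{theorem}[Grassmann density without integrals]
Under the assumptions of Theorem~\ref{thm:finite}, every $\bar b_r$ is
nonnegative and
\[
\bar f(\varPi)=\mathcal N|\varTheta|^{n/2}\sum_{r=0}^\infty
\frac{\varGamma(a+r)}{\tau^{a+r}}\,\bar b_r .
\]
Let $\tau$ and $R$ be as in Theorem~\ref{thm:cost}. The sum $\bar f_R$ of the
terms with $r\le R$ satisfies $(1-\epsilon)\bar f\le\bar f_R\le\bar f$
everywhere, and it can be computed in $O(p^4)+(R+p)^{O(k)}$ arithmetic
operations.
\end{theorem}

\begin{proof}
Replacing $H$ by $HO$ leaves $A$ and $\tau$ unchanged, and turns $q_i$ into the
$i$th diagonal entry $q_i(O)$ of $O'H'\varTheta HO$. James's identity
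\cite[Theorem 7.2.5]{Muirhead}, summed over $\mu\vdash j$, gives
\[
\int_{O(k)}\Bigl(\sum_{i=1}^kt_iq_i(O)\Bigr)^j[dO]
=\sum_{\mu\vdash j}\frac{C_\mu(H'\varTheta H)\,C_\mu(t)}{C_\mu(I_k)} .
\]
Comparing coefficients of $t^e$ shows that \eqref{eq:sub} is the average over
$O(k)$. Thus $\bar b_r$ is the average of $b_r$. The series follows from
\eqref{eq:series} by Tonelli's theorem. The error bound of
Theorem~\ref{thm:cost} holds for every $H$, so it is preserved by averaging.

To compute $\bar f_R$, run the procedure of Theorem~\ref{thm:cost} with
$q_1,\dots,q_k$ as indeterminates. No divisor involves them, and the degrees
are at most $R$, so each operation costs $(R+1)^{O(k)}$. The zonal polynomials
in \eqref{eq:sub} have $k$ variables and degree at most $R$. The triangular
method used before computes them in $(R+1)^{O(k)}$ operations.
\end{proof}

Since the relative error is uniform, the integral of $\bar f_R$ over any
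measurable set lies between $1-\epsilon$ times and one times the exact
probability of that set. This applies to the size and power of every test based
on the sample principal subspace, including when $n<p$.

\end{document}
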